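# MANIFOLD FITTING FROM THE GRADIENT AND HESSIAN: HOW FAR THE RIDGE CAN BE IMPROVED

Claude

*Autonomous unpublished manuscript*

A ridge decides whether a point belongs to a hidden manifold from the value, gradient and Hessian of a density at that point. In this paper, we study the best worst-case Hausdorff error among all rules of this kind. We work at the population level, with a density on a closed $d$-dimensional submanifold of $\mathbb R^D$ blurred by a Gaussian of small known scale $h$. The curvature is at most $1$, and the Hessian of the log sampling density is at most $L$. The inverse reach and all other derivatives obey fixed, sufficiently large bounds. First, we show that the log-density ridge is asymptotically optimal, including its constant, when $L>\lceil d/2\rceil$, and is not when $L<\lceil d/2\rceil$. Second, for $d\ge2$, we find the optimal order for every $L\ge 0$. It is $h^2\min\{1,h+\sqrt L\}$ for hypersurfaces, hence $h^3$ under uniform sampling, and it remains $h^2$ in every higher codimension. Third, on uniformly sampled spheres $S^d\subset\mathbb R^{d+1}$ with $d\ge2$, we show that truncating the kernel cannot remove the bias caused by the noise.

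*Keywords and phrases:* Manifold fitting, ridge estimation, lower bounds, mean curvature.

## 1. Introduction

High-dimensional observations often concentrate near a low-dimensional manifold, and manifold fitting aims to recover that manifold as a subset of the ambient space. One line of work estimates it by a ridge of a density (Ozertem and Erdogmus, 2011; Genovese et al., 2014). Another builds it from local tangent spaces or local polynomials (Fefferman et al., 2018; Aamari and Levrard, 2019).

The observations are usually modeled as
$$x_i=\tilde x_i+\epsilon_i,\qquad i=1,\dots,n,$$
where $\tilde x_i$ has density $\rho$ on a manifold $\mathcal M\subset\mathbb R^D$ of dimension $1\le d<D$, and $\epsilon_i\sim N(0,\sigma^2I)$ is independent noise. With $K_h$ the density of $N(0,h^2I)$, put
$$p_h(x)=\int_{\mathcal M}K_h(x-z)\rho(z)\,dz .$$
For $h=\sigma$, this is the density of the data. For $h^2=\sigma^2+h_0^2$, it is the expectation of the Gaussian kernel density estimator (KDE) with bandwidth $h_0$.

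### 1.1. Ridge and Second-Order Rules

Yao and Zhai (2021, Section 1.4) introduce the ridge as one instance of a set defined by an abstract relation among a function, its gradient and its Hessian. They then improve their subspace-constrained ridge estimator (SCRE) in two ways: by a concave transformation of the density, and by a truncation of the kernel (*l*-SCRE). We ask how much can be gained by optimizing over the relation itself.

**DEFINITION 1.1.** A *second-order rule* is an arbitrary function $\omega$, with output
$$R_\omega=\{x:\ \omega(x,p_h(x),\nabla p_h(x),\nabla^2p_h(x))=0\}.$$
The rule may depend on $h$ and on the model class, but not on $(\mathcal M,\rho)$.

The ridge of $f(p_h)$ is such a rule for every transformation $f$, with or without a prescribed density threshold. Truncation is treated separately in Section 5.

### 1.2. The Argument in a Nutshell

Consider $x=q+h^2s$, where $q\in\mathcal M$ and $s$ is normal to $\mathcal M$. In the notation of Table 1, the derivatives of $\log p_h$ at $x$ reveal
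$$g=\tfrac12H-s,\qquad a=B-A_g,\qquad G, \tag{1}$$
up to errors $O(h^2)$. The ridge sets $g=0$, so it is displaced by $h^2H/2$. At that location, $a$ says nothing about the curvature.

Away from the ridge, $a$ determines the component of $H$ along $g$, with an error of order $(L+h^2)/|g|$. Ensuring $|g|\ge\delta$ may require a step of size $\delta$ away from $\mathcal M$. The two costs balance at $\delta\asymp h+\sqrt L$. For a hypersurface, this one component is all of $H$. For $d\ge2$ in higher codimension, the other components can stay hidden.

An arbitrary rule could exploit arbitrarily small terms omitted from (1). Our lower bounds therefore turn agreement in (1) into *exact* equality of the value, gradient and Hessian for two closed manifolds.

### 1.3. Main Contributions

For the classes defined in Section 2.1, we obtain the following.

1. We identify $L=\lceil d/2\rceil$ as the threshold above which no second-order rule improves the leading constant of the log-density ridge (Theorem 4.1).
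2. We determine the optimal order of the error for $d\ge2$ and all $L\ge0$, and for curves when $L\ge h^2$ (Theorem 4.2). Explicit rules attain these orders.
3. We give a nonasymptotic lower bound for the population *l*-SCRE on the uniformly sampled sphere $S^d\subset\mathbb R^{d+1}$, $d\geq 2$, valid for all radii and bandwidths (Theorem 5.1).

### 1.4. Notations

TABLE 1. *Symbols and Notations*

| Symbols | Meaning |
|---|---|
| $T_q,N_q$; $P_T,P_N$ | Tangent and normal spaces at $q$; their projections |
| $\mathrm{II}$ | Second fundamental form; $\lVert\mathrm{II}\rVert$ is the largest length of $\mathrm{II}(e,e)$ for unit $e$ |
| $A_v=\langle \mathrm{II},v\rangle$ | Shape operator in the normal direction $v$ |
| $H=\operatorname{tr}\mathrm{II}$ | Mean curvature vector |
| $G(v,w)=\operatorname{tr}(A_vA_w)$ | Gram form of the shape operators |
| $B$ | Intrinsic Hessian of $\log\rho$ |
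| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Operator and Frobenius norms |
| $\Pi$, $\Pi^\perp$ | Projection onto the top $d$ eigenvectors of $\nabla^2\log p_h$, and its complement |

### 1.5. Related Work

Genovese et al. (2014) bound the distance between $\mathcal M$ and the nearby ridge of $p_\sigma$ by $O(\sigma^2\log(1/\sigma))$. Yao and Zhai (2021) and Zhai, Chen and Yao (2023) show that an increasing concave transformation can only shrink a ridge. Under uniform sampling, Li and Yao (2026) obtain a fitting error of order $\sigma^2$.

The closest work is that of Qiao and Yao (2026), who prove that the log-density ridge has leading displacement $h^2H/2$. They also establish a statistical minimax rate over $C^2$ manifolds when $\sigma\asymp(\log n/n)^{1/(d+2)}$. Their lower bound concerns all estimators at that sample size. Ours concern second-order rules, but they hold with $p_h$ known exactly and with derivatives of all orders bounded.

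Chen, Li and Yao (2026) expand $\log p_h$ under uniform sampling, and Lemma 2.1 below is an expansion of the same kind. Their Theorem 4.4 recovers the second fundamental form of a hypersurface from the gradient and Hessian, where the gradient is bounded away from zero. The rule in Section 3.1 rests on the same identity, and must also handle points where the gradient on $\mathcal M$ vanishes.

Comparing two objects that supply identical information is the standard method of optimal recovery (Micchelli and Rivlin, 1977). The work here lies in constructing those objects.

## 2. Manifold Estimation

### 2.1. Model Class and Error Measurement

Fix positive numbers $\beta=(\beta_0,\beta_1,\dots)$. Let $\mathfrak M(L)$ consist of the pairs $(\mathcal M,\rho)$ in which $\mathcal M$ is a smooth closed connected $d$-dimensional submanifold, $\rho$ is a smooth positive probability density on it, and
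$$\|\mathrm{II}\|\le1,\qquad \|B\|\le L, \tag{2}$$
$$\operatorname{reach}(\mathcal M)\ge1/\beta_0,\qquad |\nabla^j\mathrm{II}|\le\beta_j,\quad|\nabla^j\log\rho|\le\beta_j\quad(j\ge0). \tag{3}$$
The case $L=0$ is uniform sampling. The phrase "$\beta$ is large enough" means that $\beta$ dominates a certain sequence term by term. The optimal error is
$$\mathcal E(h,L)=\inf_\omega\ \sup_{(\mathcal M,\rho)\in\mathfrak M(L)}\operatorname{Haus}(R_\omega,\mathcal M),$$
where Haus is the two-sided Hausdorff distance, taken to be infinite for an empty set. Unless stated otherwise, constants depend only on $d,D,\beta$.

### 2.2. Derivatives of $\log p_h$

Write $\ell=\log p_h$. Wherever $\lambda_d(\nabla^2\ell)>\lambda_{d+1}(\nabla^2\ell)$, with eigenvalues in decreasing order, define
$$\hat g=\Pi^\perp\nabla\ell,\qquad \hat a=\Pi\,\nabla^2\ell\,\Pi,\qquad \hat G=2\,\Pi^\perp(\nabla^2\ell+h^{-2}I)\Pi^\perp .$$
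Call $x$ *admissible* if this eigengap holds, $p_h(x)\ge1$, and $|\hat g|\le2d$.

**LEMMA 2.1.** *For small $h$, the following hold uniformly over $\mathfrak M(L)$ and $L\ge0$.*

1. *Every admissible point has the form $q+h^2s$ with $q\in\mathcal M$, $s\in N_q$ and $|s|\le C$.*
2. *Let $x=q+h^2s$, with $s\in N_q$ in a fixed bounded range. Then $p_h(x)\ge2$ and the eigengap holds. After the ranges of $\Pi,\Pi^\perp$ are identified with $T_q,N_q$ by a rotation $I+O(h^2)$,*
$$(\hat g,\hat a,\hat G)=(g,a,G)+O(h^2),$$
*where $(g,a,G)$ is given by (1).*

**COROLLARY 2.2.** *The log-density ridge $R_h=\{x\text{ admissible}:\hat g=0\}$ satisfies*
$$\operatorname{Haus}(R_h,\mathcal M)=\tfrac12h^2\max_{\mathcal M}|H|+O(h^4).$$

The proofs are in Appendix A.

**REMARK.** The leading term is due to Qiao and Yao (2026, Theorem 3.3). We have $|H|\le d$, with equality on the unit sphere. For $\beta$ large enough, the worst-case error of the ridge is therefore $dh^2/2+O(h^4)$ for every $L$. The ridge gains nothing from uniform sampling.

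## 3. Improvement of the Ridge

### 3.1. Improvement of the Order

Let $\delta=C_1(h+\sqrt L)$, where $C_1\ge1$ is a sufficiently large constant. Writing $e=\hat g/|\hat g|$, define $R_h^*$ as the set of admissible points at which
$$|\hat g|\ge\delta,\qquad \big|\operatorname{tr}\hat a+2|\hat g|^2\big|\le5\delta|\hat g|,\qquad \operatorname{tr}\hat G-\langle e,\hat Ge\rangle\le\delta^2. \tag{4}$$

**THEOREM 3.1.** *Suppose $D=d+1$ or $d=1$. If $h$ is small and $\delta\le1/4$, then on $\mathfrak M(L)$,*
$$\operatorname{Haus}(R_h^*,\mathcal M)\le Ch^2(h+\sqrt L).$$

**REMARK.** The first condition in (4) excludes every ridge point. The third is automatic for hypersurfaces.

### 3.2. Improvement of the Constant

**THEOREM 3.2.** *Let $1\le d<D$ and $0\le L<\lceil d/2\rceil$. There is $\eta=\eta(d,D,L)>0$ such that, for every $\beta$ and all small $h$,*
$$\mathcal E(h,L)\le(d/2-\eta)h^2.$$

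Both theorems are proved in Appendix A.

**REMARK.** Both rules tolerate estimated derivatives. Suppose $\sigma$ is known and $h\ge\sqrt2\sigma$, and use the KDE with bandwidth $(h^2-\sigma^2)^{1/2}$. By Fourier inversion, its derivatives of order at most two have expected uniform error $O(n^{-1/2}h^{-D-2})$. On $\{p_h\ge1/2\}$, passing to logarithmic derivatives multiplies this error by $O(h^{-4})$. Hence, if $nh^{2D+16}\to\infty$, the conclusions of Lemma 2.1 that the rules use hold with probability tending to one, and so do both error bounds. We have not optimized this sample size.

## 4. Limits of the Improvement

### 4.1. The Exact Constant

**THEOREM 4.1.** *Let $1\le d<D$ and $L>\lceil d/2\rceil$, and let $\beta$ be large enough, depending on $d,D,L$. Then*
$$\lim_{h\to0}h^{-2}\mathcal E(h,L)=d/2 .$$

**REMARK.** Together with Theorem 3.2, this locates the threshold for optimality of the ridge. Above it, no transformation of the density improves on the logarithm in the worst case, even by a constant factor, and neither does any other second-order rule. By scaling, a curvature bound $\kappa$ gives the threshold $\lceil d/2\rceil\kappa^2$ and the constant $d\kappa/2$.

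### 4.2. The Optimal Order

**THEOREM 4.2.** *Let $\beta$ be large enough, depending on $d,D$. For small $h$, the following hold with constants independent of $h$ and $L\geq 0$.*

1. *If $d\ge2$ and $D=d+1$, then $\mathcal E(h,L)\asymp h^2\min\{1,h+\sqrt L\}$.*
2. *If $d\ge2$ and $D\ge d+2$, then $\mathcal E(h,L)\asymp h^2$.*
3. *If $d=1$, the upper bound in part 1 holds for every $D\ge2$. The matching lower bound holds when $L\ge h^2$.*

Both theorems are proved in Appendix B.

## 5. Truncation of the Kernel

The *l*-SCRE uses a truncated kernel, so it is not a function of the derivatives of $p_h$ at one point. Let $K\ge0$ be bounded and not almost everywhere zero. It may depend on $x$, which allows a nearest-neighbor radius. For an observation $X$, put
$$c_K(x)=\frac{\mathrm E[X\,K(|X-x|)]}{\mathrm E\,K(|X-x|)}.$$
Let $C_K(x)$ be the covariance matrix under the same weights, plus any multiple of $(c_K-x)(c_K-x)^T$. This rank-one term accounts for transformations of the density. A *population l-SCRE point* is a point at which $\lambda_d(C_K)>\lambda_{d+1}(C_K)$ and $c_K(x)-x$ lies in the span of the top $d$ eigenvectors.

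**THEOREM 5.1.** *Let $\rho$ be uniform on the unit sphere $\mathcal M\subset\mathbb R^{d+1}$, with $d\ge2$. For every $\sigma>0$ and every $K$, each population l-SCRE point satisfies*
$$|x|^2\le1-d\sigma^2,\qquad\text{and hence}\qquad \operatorname{dist}(x,\mathcal M)\ge d\sigma^2/2 .$$

The proof is in Appendix C.

**REMARK.** The bound holds at every output point, so it also applies to the average margin. In this example, compare with the Gaussian log-density ridge of bandwidth $h_0$. By Corollary 2.2, as $\sigma,h_0\to0$, truncation can multiply its error by no less than $(1-o(1))\sigma^2/(\sigma^2+h_0^2)$.

## 6. Discussion

Whether a second-order rule can improve on the ridge depends on the sampling density and on the codimension. Variation of the density can imitate curvature, and for $L>\lceil d/2\rceil$ it does so well enough to make the ridge optimal. Under uniform sampling with $d\ge2$, one power of $h$ can be gained for hypersurfaces, and none in higher codimension.

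Our lower bounds do not cover methods that use higher derivatives, several locations or several smoothing scales. See Qiao and Yao (2026, Section 1.3) for work on multiscale bias cancellation. We have not determined the optimal constant for $L\le\lceil d/2\rceil$, or the optimal order for curves when $L<h^2$.

## APPENDIX A: PROOFS OF THE UPPER BOUNDS

### A.1. Proof of Lemma 2.1 and Corollary 2.2

Since $p_h(x)\le(2\pi h^2)^{-D/2}\exp\{-\operatorname{dist}(x,\mathcal M)^2/2h^2\}$, the set $\{p_h\ge1/2\}$ lies within $O(h\sqrt{\log(1/h)})$ of $\mathcal M$.

In the tube of radius $1/(2\beta_0)$, write $x=q+v$, where $q$ is the nearest point of $\mathcal M$. The inequality $|P_N(z-q)|\le|z-q|^2/(2\operatorname{reach}\mathcal M)$ for $z\in\mathcal M$ (Federer, 1959, Theorem 4.18) gives
$$|z-x|^2-|v|^2\ge|z-q|^2/2 .$$
The Hessian of the left side at $z=q$ is $2(I-A_v)$. Cut off the integral defining $p_h$ near $q$, and apply the Morse lemma with parameter $x$. This gives
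$$(2\pi h^2)^{(D-d)/2}e^{|v|^2/2h^2}p_h(x)=\mathrm E\,\Lambda(x,h\xi)+O(e^{-c/h^2}),\qquad \xi\sim N(0,I_d),$$
in $C^2$ with respect to $x$. Here $\Lambda$ has uniformly bounded derivatives by (3), and $\Lambda(x,0)=\rho(q)\det(I-A_v)^{-1/2}$.

Expand $\Lambda$ and its $x$-derivatives in the second argument. The linear terms have mean zero, so, again in $C^2$,
$$\ell=\text{const}-\frac{|v|^2}{2h^2}+\psi+O(h^2),\qquad \psi(x)=\log\rho(q)-\tfrac12\log\det(I-A_v).$$
The derivative of $x\mapsto q$ is $(I-A_v)^{-1}P_T$. Therefore
$$\nabla\ell=-h^{-2}v+\nabla\psi+O(h^2),\qquad \nabla^2\ell=-h^{-2}\{P_N-A_v+O(|v|^2)\}+\nabla^2\psi+O(h^2). \tag{5}$$
On $\{p_h\ge1/2\}$, it follows that $\Pi^\perp=P_N+o(1)$ and $|\hat g|\ge|v|/(2h^2)-C$. This proves part 1.

Now let $v=h^2s$ with $s$ bounded. Then $p_h(x)\asymp h^{d-D}$, so $p_h(x)\ge2$ for small $h$. We may evaluate the derivatives of $\psi$ in (5) at $q$, at a cost $O(h^2)$. Along $N_q$,
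$$\psi(q+v)=\log\rho(q)+\tfrac12\langle H,v\rangle+\tfrac14G(v,v)+O(|v|^3).$$
Thus the normal part of $\nabla\psi(q)$ is $H/2$, and the normal block of $\nabla^2\psi(q)$ is $G/2$. The intrinsic Hessian of $\psi|_{\mathcal M}$ is the tangential block of $\nabla^2\psi$ plus $\langle\mathrm{II},\nabla\psi\rangle$. That block is therefore $B-A_{H/2}$.

We now have $\nabla^2\ell=-h^{-2}P_N+O(1)$, so the eigengap holds and $\Pi=P_T+O(h^2)$. Choose a rotation $U=I+O(h^2)$ taking $T_q$ onto the range of $\Pi$. Both $P_TU^TP_NUP_T$ and $P_NU^TP_TUP_N$ are $O(h^4)$. Hence conjugation by $U$ changes the two diagonal blocks of $\nabla^2\ell$ by only $O(h^2)$. Part 2 follows from (5), since $A_s+B-A_{H/2}=B-A_g$.

For the corollary, every ridge point has $s=H/2+O(h^2)$. Conversely, for each $q$, the continuous map
$$s\mapsto s+P_N\hat g(q+h^2s)=H/2+O(h^2)$$
sends the ball of radius $d$ in $N_q$ into itself. At a Brouwer fixed point we have $\hat g=0$, because $P_N$ is injective on the range of $\Pi^\perp$. ∎

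### A.2. Proof of Theorem 3.1

We use the identification in Lemma 2.1. Since $\operatorname{tr}A_g=\langle g,H\rangle=2\langle g,g+s\rangle$, at every admissible point we have
$$\big|\operatorname{tr}\hat a+2|\hat g|^2+2\langle\hat g,s\rangle\big|\le dL+Ch^2\le\delta^2, \tag{6}$$
provided $C_1$ is large. If $(e_\alpha)$ is an orthonormal basis of $N_q\cap e^\perp$, then also
$$\operatorname{tr}\hat G-\langle e,\hat Ge\rangle=\sum_\alpha\|A_{e_\alpha}\|_F^2+O(h^2). \tag{7}$$

Suppose $q+h^2s\in R_h^*$. By (4) and (6), $|\langle e,s\rangle|\le3\delta$. The component of $s$ orthogonal to $e$ equals that of $H/2$ up to $O(h^2)$. It is $O(\delta)$ by (4), (7) and $\langle H,e_\alpha\rangle^2\le d\|A_{e_\alpha}\|_F^2$. Thus $|s|\le C\delta$.

Conversely, fix $q\in\mathcal M$. Since $D=d+1$ or $d=1$, the form $\mathrm{II}_q$ takes values in a line. Choose a unit vector $\nu$ on that line with $H=|H|\nu$, and set $s=-2\delta\nu$. Then
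$$\hat g=(|H|/2+2\delta)\nu+O(h^2),$$
so the point is admissible and $|\hat g|\ge\delta$. By (6), the second expression in (4) is at most $4\delta|\hat g|+\delta^2\le5\delta|\hat g|$.

Finally, $|e-\nu|=O(h^2/\delta)=O(h)$. So (7) is $O(h^2)$, with a constant independent of $C_1$, and it is at most $\delta^2$ for large $C_1$. Hence $q-2\delta h^2\nu\in R_h^*$. ∎

### A.3. Proof of Theorem 3.2

A *configuration* is a triple $(\mathrm{II},B,s)$ on $\mathbb R^d\oplus\mathbb R^{D-d}$ satisfying (2). Its *data* are $(g,a,G)$ from (1). We compare data modulo $O(d)\times O(D-d)$, using the quotient metric.

We claim that for each $(\mathrm{II},B)$ there is an $s$ such that every configuration $(\mathrm{II}',B',s')$ with the same data has $|s'|<d/2$.

*Case 1: $G$ is not of the form $d\,\nu\nu^T$ with $|\nu|=1$.* Take $s=H/2$, so that $g=0$ and $s'=H'/2$. If $|H'|=d$, then $\mathrm{II}'(e,e)=H'/d$ for every unit $e$. This would give $G$ the excluded form. Hence $|s'|<d/2$.

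*Case 2: $G=d\,\nu\nu^T$.* Then $\mathrm{II}$ takes values in $\mathbb R\nu$, and $E=A_\nu$ satisfies $\|E\|\le1$ and $\|E\|_F^2=d$. So all eigenvalues of $E$ are $\pm1$. Orient $\nu$ so that $j=\operatorname{tr}E\ge0$. Since $j\equiv d\pmod 2$, we have $(d+j)/2\ge\lceil d/2\rceil$, and we can choose $t$ with
$$L<t<(d+j)/2 .$$
Take $s=(j/2-t)\nu$. Then $|s|<d/2$ and $g=t\nu$.

A configuration with the same data has $\mathrm{II}'=E'\nu$, where $E'$ also has eigenvalues $\pm1$, and $B-tE=B'-tE'$. Thus $\|E-E'\|\le2L/t<2$. If the traces differed, the $+1$ eigenspace of one matrix would meet the $-1$ eigenspace of the other, giving $\|E-E'\|=2$. So the traces agree and $s'=s$. This proves the claim.

Configurations whose data lie in a bounded closed set form a compact set. Hence, for each $(\mathrm{II},B)$ with its chosen $s$, there is $\eta>0$ such that all configurations with data within $3\eta$ satisfy $|s'|\le d/2-\eta$. The same $s$ works for nearby pairs $(\mathrm{II},B)$, with $2\eta$ in place of $3\eta$. A finite cover gives one $\eta$ for all pairs.

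Now accept an admissible point if every configuration with data within $\eta$ of $(\hat g,\hat a,\hat G)$ has $|s'|\le d/2-\eta$. By Lemma 2.1, the true configuration is one of these for small $h$. So every accepted point is within $(d/2-\eta)h^2$ of $\mathcal M$. For each $q$, the chosen $s$ satisfies $|s|\le d/2-\eta$ and $|g|\le d$, and the point $q+h^2s$ is accepted. ∎

## APPENDIX B: PROOFS OF THE LOWER BOUNDS

### B.1. A Family of Closed Manifolds

Let $m\in\{1,2\}$ with $m\le D-d$, and write points as $(u,y,y')\in\mathbb R^d\times\mathbb R^m\times\mathbb R^{D-d-m}$. Fix $0<\gamma\le1/20$ and $0<r\le1$. Choose a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$, equal to one on the unit ball, with
$$|u|\,|\nabla\chi|+|u|^2\|\nabla^2\chi\|\le\gamma. \tag{8}$$
A slowly varying function of $\log|u|$ will do.

Consider polynomials $F:\mathbb R^d\to\mathbb R^m$ of degree at most four and $\phi:\mathbb R^d\to\mathbb R$ of degree at most two, with coefficients bounded by a constant $R$. We define a model $\mathsf M(F,\phi)$ in three steps.

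1. In the $(u,y_1)$-space, take the boundary of a solid cylinder with smoothly rounded edges and curvature at most one. Its flat bottom lies in $\{y_1=0\}$ and contains $\operatorname{supp}\chi$. Replace the bottom by the graph $y=\chi(u)F(u)$. We take the cylinder so large that all these graphs over $\operatorname{supp}\chi$ stay at distance at least one from its edges, side and top.
2. On the graph, put $\log\rho=-C_0+\phi(0)+\chi(u/r)\{\phi(u)-\phi(0)\}$. Elsewhere, put $\log\rho=-C_0+\phi(0)$. Fix $C_0$ so large that the total mass is always at most $1/2$.
3. Lengthen the side of the cylinder until the total mass is one.

The model depends continuously on $(F,\phi)$, and it is uniformly sampled if $\phi$ is constant. These models form a compact finite-dimensional smooth family. They therefore satisfy (3) with one sequence $\beta$, depending only on $d,D,\gamma,r,R$. We check (2) separately in each application.

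### B.2. Exact Matching

For a tuple $A=(A_1,\dots,A_m)$ of symmetric $d\times d$ matrices, write
$$A(u,u)=(u^TA_\alpha u)_\alpha,\quad \operatorname{tr}A=(\operatorname{tr}A_\alpha)_\alpha,\quad A_g=\sum_\alpha g_\alpha A_\alpha,\quad G(A)=(\operatorname{tr}A_\alpha A_{\alpha'})_{\alpha,\alpha'}.$$

**LEMMA B.1.** *Let $h^2\le k\le1$ and $\varepsilon=kh$. Let the tuples $A,A'$ and the symmetric matrices $B,B'$ have norms at most $C_*$, and suppose $G(A)\succeq I/C_*$. Let $x=(x_u,\varepsilon hs,y')$ satisfy $|x|\le C_*\varepsilon h$. Put $g=\frac12\operatorname{tr}A-s$ and $s'=\frac12\operatorname{tr}A'-g$, and assume*
$$G(A')=G(A),\qquad \|(B'-A'_g)-(B-A_g)\|\le C_*\varepsilon^2. \tag{9}$$
*Then, for small $h$, there are $F',\phi'$ such that the two models*
$$\mathsf M\big(\tfrac k2A(u,u),\tfrac{k^2}2u^TBu\big)\qquad\text{and}\qquad\mathsf M(F',\phi')$$
*have exactly the same $p_h(x)$, $\nabla p_h(x)$ and $\nabla^2p_h(x)$. The second manifold $\mathcal M'$ satisfies*
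$$\operatorname{dist}(x,\mathcal M')\ge(1-C\varepsilon)(|s'|-C\varepsilon^2)\,\varepsilon h. \tag{10}$$
*We may also require either one of the following.*

- *(i) The differences $F'/k-\frac12A'(u,u)$ and $\phi'/k^2-\frac12u^TB'u$ have degree at most two and coefficients at most $Ch^2$.*
- *(ii) Provided $B=B'=0$: the polynomial $\phi'$ is constant, and $F'/k$ has coefficients at most $C$.*

*The constant $C$ and the required bound $R$ depend only on $d$ and $C_*$.*

**PROOF.** *Step 1: rescaling.* Put $\xi=(u-x_u)/h$. Describe any pair $(F,\phi)$ by $\theta=(f,b)$, where
$$F(u)=\varepsilon h\{s+f(\xi)\},\qquad\phi(u)=\varepsilon^2b(\xi). \tag{11}$$
For a polynomial $P$, let $\mathcal I(P)$ be the integral of $P(\xi,y/h-\varepsilon s)K_h(x-z)\rho(z)$ over the manifold, divided by the common factor
$$e^{-C_0}(2\pi h^2)^{(d-D)/2}e^{-|y'|^2/2h^2}.$$
The numbers $\mathcal I(P)$ with $\deg P\le2$ determine the value, gradient and Hessian of $p_h$ at $x$.

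Both cutoffs equal one for $|u|\le r$, and the rest of the manifold is at distance at least $r/2$ from $x$. Hence, with $\xi\sim N(0,I_d)$,
$$\mathcal I(P)=\mathrm E[P(\xi,\varepsilon f)W]+O(e^{-c/h^2}),\qquad W=e^{\varepsilon^2(b-|f|^2/2)}\det(I+\varepsilon^2\nabla f^T\nabla f)^{1/2}.$$
For bounded $\theta$, Taylor's formula gives
$$W=1+\varepsilon^2(b+w)+O(\varepsilon^4e^{|\xi|^2/4}),\qquad w=\tfrac12(\|\nabla f\|_F^2-|f|^2).$$
Subtract the Gaussian moments from the integrals involving $\xi$ alone, and divide each integral by the appropriate power of $\varepsilon$. Up to errors $O(\varepsilon^2)$, the integrals become
$$\mathrm E[fP]\ \ (\deg P\le1),\qquad \mathrm E[ff^T],\qquad\mathrm E[(b+w)P]\ \ (\deg P\le2), \tag{12}$$
where now $P=P(\xi)$. Since $\varepsilon\ge h^3$, the exponentially small terms are absorbed for small $h$. The constant in $O(\varepsilon^2)$ is therefore independent of $\gamma,r,R$.

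*Step 2: Hermite coordinates.* Let $J_i$ be the Gaussian orthogonal projection onto the Hermite polynomials of degree exactly $i$, and write $f_i=J_if$ and $b_i=J_ib$. The operator $-\Delta+\xi\cdot\nabla$ acts on that space as multiplication by $i$. Its product rule gives
$$2J_l\langle\nabla f_i,\nabla f_j\rangle=(i+j-l)J_l\langle f_i,f_j\rangle.$$
It follows that $J_1(b+w)=Y_1-\langle f_0,f_1\rangle$ and $J_2(b+w)=Y_2-\frac12J_2|f_1|^2$, where
$$Y_1=b_1+J_1\{\langle f_2,f_3\rangle+2\langle f_3,f_4\rangle\},$$
$$Y_2=b_2-\langle f_0,f_2\rangle+J_2\{\tfrac12|f_3|^2+\langle f_2,f_4\rangle+|f_4|^2\}.$$
Put $Y_0=b_0+\mathrm Ew$ and $\Sigma=\sum_{i\ge2}\mathrm E[f_if_i^T]$. An invertible polynomial change of coordinates turns (12) into
$$\mathcal D(\theta)=(f_0,f_1,\Sigma,Y_1,Y_2,Y_0).$$
Apply the same change to the exact normalized integrals. We obtain a continuous map $\mathcal D_h$ with
$$\mathcal D_h=\mathcal D+O(\varepsilon^2). \tag{13}$$
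Equal values of $\mathcal D_h$ give equal values, gradients and Hessians at $x$.

*Step 3: surjectivity.* In case (i), restrict $\theta$ to $\deg f\le 2$ and $\deg b\le2$. In case (ii), restrict it to $\deg f\le4$ and constant $b$. We claim that, in either space, the derivative of $\mathcal D$ is onto whenever $f$ is quadratic and the components of $f_2$ are linearly independent.

We adjust the coordinates of $\mathcal D$ in the order listed, each without changing the earlier ones to first order. The coordinates $f_0,f_1$ are free. Variations of $f_2$ give every variation of its Gram matrix $\Sigma$, by independence. In case (i), the remaining coordinates are adjusted by $b_1,b_2,b_0$.

In case (ii), for $i=1,2$, a variation $\dot f_{i+2}$ changes $Y_i$ by $J_i\langle f_2,\dot f_{i+2}\rangle$. The adjoint of this linear map is $P\mapsto J_{i+2}(Pf_2)$. It is injective, because the highest-degree part of $Pf_2$ is the product of those of $P$ and $f_2$. So the map is onto. Finally, $b_0$ adjusts $Y_0$. This proves the claim.

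*Step 4: an exact solution.* With $\zeta=x_u/h=O(\varepsilon)$, the first model corresponds to the pair $\theta$ given by
$$f=\tfrac12A(\xi+\zeta,\xi+\zeta)-s,\qquad b=\tfrac12(\xi+\zeta)^TB(\xi+\zeta).$$
Thus $f_0=g+O(\varepsilon^2)$, while $f_1$ and $b_1$ have coefficients $O(\varepsilon)$. Also $\Sigma=G(A)/2$, and $Y_2$ is the centered quadratic form with Hessian $B-A_{f_0}$.

Define a quadratic pair $\theta^\circ$ by keeping $f_0,f_1,b_1$, replacing $A,B$ by $A',B'$ in $f_2,b_2$, and choosing $b_0$ to preserve $Y_0$. By (9) and (13),
$$\mathcal D_h(\theta)=\mathcal D(\theta^\circ)+O(\varepsilon^2).$$
By Step 3 and compactness, the derivative of $\mathcal D$ at $\theta^\circ$ has a uniformly bounded right inverse $Q$. The continuous map
$$t\longmapsto t+\mathcal D_h(\theta)-\mathcal D_h(\theta^\circ+Qt)$$
has norm at most $C'(\varepsilon^2+|t|^2)$. For small $h$, it sends the ball of radius $2C'\varepsilon^2$ into itself. Brouwer's theorem gives $\theta'=(f',b')=\theta^\circ+O(\varepsilon^2)$ with $\mathcal D_h(\theta')=\mathcal D_h(\theta)$.

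By (11), a change of size $O(\varepsilon^2)$ in a coefficient of degree $j\le4$ changes the coefficients of $F/k$, or of $\phi/k^2$, by $O(h^{4-j})$. The constant and linear coefficients of $F/k$ and $\phi/k^2$ at $\theta^\circ$ are $O(h^2)$. This gives (i) or (ii) throughout the ball. In particular, one bound $R$ covers every model used in the fixed-point argument.

Finally, $f'(0)=-s'+O(\varepsilon^2)$. A point of the graph with $|\xi|\ge\varepsilon|f'(0)|$ is at distance at least $\varepsilon h|f'(0)|$ from $x$. For smaller $|\xi|$, we have $|f'(\xi)|\ge(1-C\varepsilon)|f'(0)|$. This proves (10). ∎

### B.3. Three Pairs of Manifolds

In each example, the first model in Lemma B.1 is fixed before the rule and contains the origin. If a rule has error less than $e_0$ on that model, it accepts some $x$ with $|x|<e_0$. It then accepts the same $x$ for the second model. If both models lie in $\mathfrak M(L)$ and $\operatorname{dist}(x,\mathcal M')\ge e_0$, we conclude that $\mathcal E(h,L)\ge e_0$.

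**EXAMPLE 1 (the density imitates curvature).** Put $L_*=\lceil d/2\rceil$, and fix $L_0>L_*$, $k_1<1$ and $0<\eta<d/2$. We show that, for small $h$ and $\beta$ large enough depending only on $d,D,L_0$,
$$\mathcal E(h,k^2L_0)\ge(d/2-\eta)kh^2\qquad\text{for all }k\in[h^2,k_1]. \tag{14}$$

Take $m=1$ and $B=L_*I$. Let $A$ have eigenvalues $\pm1$ and trace $j\in\{0,1\}$, so that $L_*=(d+j)/2$. With $e_0=(d/2-\eta)\varepsilon h$, the accepted point has $|s|<d/2$, and hence $|g|=|j/2-s|\le L_*$. Using the convention $\operatorname{sgn}0=1$, set
$$A'=-\operatorname{sgn}(g)I,\qquad B'=B+g(A'-A).$$
Then (9) holds with no error. The eigenvalues of $B'$ belong to $\{L_*,L_*-2|g|\}$, so $\|B'\|\le L_*$. Moreover, $|s'|=d/2+|g|$. Lemma B.1(i) gives $\operatorname{dist}(x,\mathcal M')\ge e_0$.

It remains to check (2) for both models. A scalar graph $\tilde F=\chi F$ satisfies
$$\|\mathrm{II}\|\le\|\nabla^2\tilde F\|/(1+|\nabla\tilde F|^2)^{1/2}.$$
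For $|u|\le1$, this is at most $k(1+O(h^2))\le1$. For $|u|\ge1$, put $t=k(\chi-\gamma)_+\in[0,1]$. By (8), $\|\nabla^2\tilde F\|\le t+3\gamma+o(1)$ and $|\nabla\tilde F|\ge t-o(1)$. Thus $\|\mathrm{II}\|\le2^{-1/2}+3\gamma+o(1)<1$.

Condition (8) is invariant under scaling. So the Hessian of $\log\rho$ in the coordinates $u$ has norm at most $k^2\{(1+2\gamma)L_*+o(1)\}$. The intrinsic Hessian differs from it by a Christoffel term of norm at most
$$|\nabla\log\rho|\,|\nabla\tilde F|\,\|\nabla^2\tilde F\|\le k^2\{C_\gamma r^2+o(1)\}.$$
The induced metric dominates the Euclidean metric in $u$. Choosing first $\gamma$ and then $r$ small, we bound the intrinsic Hessian by $k^2L_0$. These choices do not depend on $k_1$ or $\eta$. This proves (14).

In the next two examples, $d\ge2$ and $B=B'=0$, and we use Lemma B.1(ii). Both models are then uniformly sampled. Fix $\gamma=1/20$ and $r=1$. Since $F/k$ and $F'/k$ have bounded coefficients, a small constant $k$ ensures $\|\mathrm{II}\|\le1$.

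**EXAMPLE 2 (a point of zero mean curvature).** Take $m=1$, and let $\operatorname{tr}A=0$ and $\|A\|_F=1$. With $e_0=\varepsilon^2h$, the accepted point has $|g|=|s|<\varepsilon$. Set
$$A'=(1-36\varepsilon^2/d)^{1/2}A+(6\varepsilon/d)I .$$
Then $\|A'\|_F=1$ and $g(A'-A)=O(\varepsilon^2)$, so (9) holds. Also $s'=3\varepsilon+s\ge2\varepsilon$. By (10),
$$\mathcal E(h,0)\ge k^2h^3. \tag{15}$$

**EXAMPLE 3 (a hidden normal direction).** Suppose $D\ge d+2$ and take $m=2$. With $e_1,e_2$ the first coordinate vectors of $\mathbb R^d$, the matrices
$$A_1=e_1e_1^T,\qquad A_2=(e_1e_2^T+e_2e_1^T)/\sqrt2,\qquad V=e_2e_2^T$$
are orthonormal for the Frobenius product. Let $e_0=\eta\varepsilon h$, with $\eta$ a small constant. The accepted point has $|s|<\eta$ and $g=(1/2,0)-s$.

Let $Z_s$ be the component of $A_2-V$ orthogonal to $A_g$. Let $\mathcal O_s$ be the reflection of the space of symmetric matrices in the hyperplane $Z_s^\perp$, and put $A'_\alpha=\mathcal O_sA_\alpha$. This reflection preserves inner products and fixes $A_g$, so (9) holds with no error.

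At $s=0$, the reflection fixes $A_1$ and exchanges $A_2$ with $V$, which gives $s'=(0,1/2)$. By continuity, we can fix $\eta<1/8$ such that $|s'|\ge1/4$ whenever $|s|<\eta$. By (10),
$$\mathcal E(h,0)\ge\eta kh^2. \tag{16}$$

### B.4. Proof of Theorems 4.1 and 4.2

For Theorem 4.1, apply (14) with $L_0=L$ and $k=k_1$, and use that $\mathcal E$ is nondecreasing in $L$. Let $h\to0$, and then let $k_1\to1$ and $\eta\to0$. Corollary 2.2 gives the matching upper bound.

For Theorem 4.2, the upper bounds follow from Theorem 3.1 when its hypotheses hold, and from Corollary 2.2 otherwise. If $L\ge h^2$, apply (14) with $L_0=d+1$ and $k=\min\{1/2,\sqrt{L/L_0}\}$. This gives
$$\mathcal E(h,L)\ge ch^2\min\{1,\sqrt L\}\ge\tfrac c2h^2\min\{1,h+\sqrt L\}.$$
If $L<h^2$ and $d\ge2$, use (15). The lower bound in part 2 follows from (16). ∎

## APPENDIX C: PROOF OF THEOREM 5.1

The matrix $C_K(0)$ is scalar, so the origin has no eigengap. For $x\ne0$, rotational symmetry makes $C_K(x)$ scalar on $x^\perp$, which has dimension $d\ge2$. The eigengap says that the smallest eigenvalue is simple, so its eigenvector is radial. The ridge condition is therefore $\langle c_K(x)-x,x\rangle=0$.

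For $z\in\mathcal M$, symmetry also gives
$$\int wK(|w|)K_\sigma(w+x-z)\,dw=(z-x)K_\sigma(z-x)\Psi(|z-x|),$$
where
$$\Psi(\tau)=\int\frac{w_1\sinh(w_1\tau/\sigma^2)}{\tau}K(|w|)e^{-|w|^2/2\sigma^2}dw .$$
The function $\Psi$ is positive and nondecreasing.

Give $z$ the probability law on the sphere proportional to $K_\sigma(z-x)$, and put $t=\langle z,x\rangle/|x|$. Then $\Psi(|z-x|)$ is a nonincreasing function of $t$. The ridge condition and Chebyshev's association inequality yield
$$|x|=\frac{\mathrm E[t\Psi]}{\mathrm E\Psi}\le\mathrm Et .$$
The density of $t$ is proportional to $e^{|x|t/\sigma^2}(1-t^2)^{d/2-1}$. Integrating the derivative of $e^{|x|t/\sigma^2}(1-t^2)^{d/2}$ over $[-1,1]$ gives $|x|\,\mathrm E(1-t^2)=d\sigma^2\,\mathrm Et$. Consequently,
$$d\sigma^2\le\frac{d\sigma^2\,\mathrm Et}{|x|}=1-\mathrm Et^2\le1-|x|^2 .$$
It follows that $1-|x|\ge(1-|x|^2)/2\ge d\sigma^2/2$. ∎
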